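# Performance Limits of Directed Double-Integrator Networks with a Fixed Total Edge Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely $n\ge3$ double integrators can hold their positions to the network average when a fixed total edge weight may be distributed over an arbitrary directed graph. The weights are nonnegative, one graph carries both position and velocity feedback, and performance is measured by a squared $\mathcal H_2$ norm. We first show that edge direction is worth less than one agent: for all gains, every digraph performs worse than the all-to-all network with $n-1$ agents and the same total weight. More precisely, the advantage is at most $7/9$ of an agent, and it can exceed $1/2$. We then give an explicit window of gains and a lower bound, valid in that window, that is attained exactly by uniformly weighted doubly regular tournaments. The bound is thus attainable if and only if a skew Hadamard matrix of order $n+1$ exists, and it is asymptotically tight along all $n$. Among the gains for which these tournaments beat all-to-all communication, the window is sharp: outside it they are suboptimal for all large $n$.

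**Index Terms:** $\mathcal H_2$ norm, directed graph, network design, doubly regular tournament.

## I. Introduction

The aggregate deviation of the agents from their average is a standard measure of how well a consensus network rejects disturbances [1], [2]. Since stronger coupling tends to reduce it, topologies are naturally compared at equal total edge weight. For single integrators over undirected graphs, the complete graph is then optimal [3]. The spectral lower bound of [4] extends this conclusion to digraphs. Weights of small directed single-integrator networks are optimized in [5], and digraphs that are optimal for synchronizability or eigenvalue spread are studied in [6], [7].

Double integrators behave differently. Oral, Mallada and Gayme [8] showed that a digraph with a normal Laplacian can have better position-based performance than its undirected counterpart. They also found that all-to-one and all-to-all networks of equal total weight perform identically, and that a ring in which each agent looks ahead to $(n-1)/2$ neighbors can beat both. Their comparisons concern particular families. To our knowledge, it has not been asked how far an *arbitrary* digraph can improve on all-to-all communication, or which digraph is best. We address these questions, without assuming normality, balance or diagonalizability, through the following contributions:

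1. For all gains, we prove that no digraph on $n$ agents has a smaller position deviation than the all-to-all formula evaluated at $n-7/9$ agents and the same total weight. The constant $7/9$ cannot be replaced by $1/2$.
2. In an explicit window of gains, we prove that the optimal networks are precisely the uniformly weighted doubly regular tournaments, for every $n$ at which such tournaments exist. For all other gains at which they beat all-to-all communication, they are suboptimal for large $n$.

The window contains the gains of the numerical example in [8, Fig. 5(b)], whose optimum over all digraphs we therefore identify.

Both proofs bound the cost of each mode below by a function whose sum over the spectrum is controlled by the nonnegativity of the weights. This strategy is borrowed from linear programming bounds in discrete geometry [9]. Doubly regular tournaments are known to be extremal for other spectral quantities among regular tournaments [10]. Here they compete against all weighted digraphs.

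Section II states the problem, and Section III reduces it to scalar modes. Section IV gives the bound for all gains. Section V identifies the optimal networks in the window, and Section VI concludes. Two scalar inequalities are proved in the Appendix.

## II. System Model and Performance Metrics

### A. Double-Integrator Networks

Consider a digraph on $n\ge3$ nodes with weights $b_{ij}\ge0$ for $i\ne j$ and out-degrees $d_i=\sum_{j\ne i}b_{ij}$. Its Laplacian has entries $L_{ii}=d_i$ and $L_{ij}=-b_{ij}$, and its total weight is $W=\operatorname{tr}L$. As in [8], the positions obey
$$
\ddot{\mathbf x}+(k_dI+\gamma_dL)\dot{\mathbf x}+(k_pI+\gamma_pL)\mathbf x=\mathbf w. \tag{1}
$$

**Assumption 1.** The gains are nonnegative, $k_p+\gamma_p>0$ and $k_d+\gamma_d>0$. The digraph has a globally reachable node.

This assumption holds throughout. We write $N=n-1$ and $\mathbf j^2=-1$. The condition on the digraph is equivalent to $0$ being a simple eigenvalue of $L$. The other eigenvalues $\lambda_1,\dots,\lambda_N$ have positive real parts.

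### B. Performance Metrics

Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. We denote by $P(L)$ and $P_v(L)$ the squared $\mathcal H_2$ norms from $\mathbf w$ to $\Pi\mathbf x$ and to $\Pi\dot{\mathbf x}$, with value $+\infty$ when these systems are unstable. They are the position and velocity versions of $E[P_{dav}]$ in [8] for disturbances of unit covariance.

For real $\mu>0$ and $m>1$, define
$$
f(\mu)=\frac1{2(k_p+\gamma_p\mu)(k_d+\gamma_d\mu)},\qquad
P_{\rm all}(m)=(m-1)\,f\!\left(\frac W{m-1}\right). \tag{2}
$$
For integer $m$, $P_{\rm all}(m)$ is the value of $P$ for the uniformly weighted all-to-all and all-to-one networks with $m$ agents and total weight $W$. It is strictly increasing in $m$.

## III. Triangularization of the Closed-Loop Dynamics

Following [2], choose $Q\in\mathbb R^{N\times n}$ with $QQ^\top=I$ and $Q^\top Q=\Pi$, and let $\bar L=QLQ^\top$. Then $QL=\bar LQ$, and $\bar L$ has eigenvalues $\lambda_1,\dots,\lambda_N$. Put
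$$
\phi_k=k_d+\gamma_d\operatorname{Re}\lambda_k,\qquad
\Delta_k=(k_p+\gamma_p\operatorname{Re}\lambda_k)\phi_k+\gamma_p\Big(\gamma_d-\frac{\gamma_p}{\phi_k}\Big)(\operatorname{Im}\lambda_k)^2 .
$$
The next lemma is a second-order analogue of the lower bound in [4].

**Lemma 1.** *Each of $P(L)$ and $P_v(L)$ is finite if and only if all $\Delta_k>0$. In that case*
$$
P(L)\ge\sum_{k=1}^N\frac1{2\Delta_k},\qquad
P_v(L)\ge\sum_{k=1}^N\left(\frac1{2\phi_k}+\frac{\gamma_p^2(\operatorname{Im}\lambda_k)^2}{2\phi_k^2\Delta_k}\right). \tag{3}
$$
*If $\gamma_p+\gamma_d>0$, equality holds in either bound if and only if $\bar L$ is normal.*

*Proof.* The vector $Q\mathbf x$ obeys (1) with $\bar L$ in place of $L$ and input $Q\mathbf w$. Let $T$ be a Schur triangular form of $\bar L$. By unitary invariance, $P$ and $P_v$ are the squared $\mathcal H_2$ norms of $H(s)$ and $sH(s)$, where
$$
H(s)=\big[(s^2+k_ds+k_p)I+(\gamma_p+\gamma_ds)T\big]^{-1}.
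$$
The diagonal entries of $H$ are $1/(s^2+(k_d+\gamma_d\lambda_k)s+k_p+\gamma_p\lambda_k)$, and $H$ is stable if and only if they are. By the scalar calculations in [8, Prop. 4 and Thm. 4], the $k$th entry is stable if and only if $\Delta_k>0$, and it then contributes the $k$th summands in (3). The off-diagonal entries contribute a nonnegative amount. If $\gamma_p+\gamma_d>0$, this amount vanishes exactly when $T$ is diagonal. ∎

When $\gamma_p\gamma_d>0$, we normalize at a reference value $\mu>0$ by setting
$$
u=\frac{\gamma_p\mu}{k_p+\gamma_p\mu},\qquad v=\frac{\gamma_d\mu}{k_d+\gamma_d\mu},\qquad \eta=\frac{\gamma_p}{\gamma_d(k_d+\gamma_d\mu)}.
$$
Thus $u,v\in(0,1]$ are the shares of relative feedback in position and velocity. We also use
$$
\sigma=u+v\le2,\qquad \rho=\frac v\sigma,\qquad \kappa=\frac{uv}{\sigma^2}=\rho(1-\rho)\le\frac14 .
$$
The matrix $Z=I-L/\mu$ has nonnegative off-diagonal entries and diagonal entries $\delta_i=1-d_i/\mu\le1$. Its eigenvalues are $1$ and $z_k=1-\lambda_k/\mu=x_k+\mathbf jy_k$, where
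$$
x_k<1,\qquad \sum_kx_k=N-W/\mu. \tag{4}
$$
If $P(L)$ is finite, Lemma 1 gives $A(z_k)>0$ and
$$
\frac{P(L)}{f(\mu)}\ge\sum_k\frac1{A(z_k)},\qquad
A(x+\mathbf jy)=(1-ux)(1-vx)+uv\,y^2\Big(1-\frac\eta{1-vx}\Big). \tag{5}
$$
When proving lower bounds we may assume that the metric is finite.

## IV. Performance Limits over Arbitrary Digraphs

### A. Cases in Which All-to-All Networks Are Optimal

**Proposition 1.** *Let $\mu=W/N$. Among digraphs on $n$ nodes with total weight $W$, the all-to-all network minimizes*

1. *$P_v$, for all gains;*
2. *$P$, if $\gamma_p\gamma_d=0$, or if $\gamma_p\gamma_d>0$ and $\eta\ge1+\rho$.*

*When $\gamma_p\gamma_d>0$, the minimizers in both items are exactly $L=\mu(I-\mathbf 1\pi^\top)$, with $\pi$ a probability vector.*

*Proof.* Item 1 follows from (3) and Jensen's inequality. If $\gamma_p\gamma_d=0$, then $1/(2\Delta_k)\ge f(\operatorname{Re}\lambda_k)$, and Item 2 follows from the convexity of $f$.

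Now let $\eta\ge1+\rho$. If $\sigma x_k\ge-1$, then $1-vx_k\le\eta$, so
$$
\frac1{A(z_k)}\ge\frac1{(1-ux_k)(1-vx_k)}\ge e^{\sigma x_k}\ge1+\sigma x_k .
$$
If $\sigma x_k<-1$, the inequality between the two ends holds strictly because the right end is negative. Summing and using (4) proves Item 2.

For $\gamma_p\gamma_d>0$, equality in either item holds exactly when all $\lambda_k=\mu$ and $\bar L$ is normal. This says that $\Pi L=\mu\Pi$, which for a Laplacian is the stated form. ∎

These minimizers form a simplex with the all-to-one networks as its vertices and the all-to-all network at its center.

### B. A Bound for All Gains

For $\gamma_p\gamma_d>0$, define $\theta=8\kappa/7$, $q=\kappa/\theta^2$ and
$$
F(\zeta)=\frac{\kappa\zeta^2}{1-\theta\zeta}=q\Big(\frac1{1-\theta\zeta}-1-\theta\zeta\Big). \tag{6}
$$
On $(-\infty,2]$ this function is convex and nonnegative, with $F(0)=0$. By Lemma 4 in the Appendix, the quantities
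$$
s_k=\frac1{A(z_k)}-1-\sigma x_k-\operatorname{Re}F(\sigma z_k)
$$
are nonnegative.

**Lemma 2.** *If $\gamma_p\gamma_d>0$ and $P(L)$ is finite, then for every $\mu>0$,*
$$
\frac{P(L)}{f(\mu)}\ge N+\sigma\Big(N-\frac W\mu\Big)-F(\sigma)+\sum_{i=1}^nF(\sigma\delta_i)+\sum_{k=1}^Ns_k. \tag{7}
$$

*Proof.* Write $I-\theta\sigma Z=D-E$, where $D$ is diagonal and $E$ is entrywise nonnegative with zero diagonal. The row sums of $D-E$ equal $1-\theta\sigma\ge3/7$, so $(D-E)^{-1}=\sum_{l\ge0}(D^{-1}E)^lD^{-1}$. All terms are nonnegative, hence $\operatorname{tr}(D-E)^{-1}\ge\operatorname{tr}D^{-1}$. By (6),
$$
F(\sigma)+\sum_k\operatorname{Re}F(\sigma z_k)=\operatorname{tr}F(\sigma Z)\ge\sum_iF(\sigma\delta_i).
$$
Combining this with (4), (5) and the definition of $s_k$ gives (7). ∎

**Theorem 1 (Direction Is Worth Less than One Agent).** *For all gains and every digraph on $n$ nodes with total weight $W$,*
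$$
P(L)\ge P_{\rm all}\big(n-\tfrac79\big)>P_{\rm all}(n-1).
$$

*Proof.* Proposition 1 covers $\gamma_p\gamma_d=0$. Otherwise, take $\mu=W/(N-\frac79)$ in (7). Since $F(\sigma)=uv/(1-\theta\sigma)\le\frac73uv$ and $1+u+v\ge3uv$,
$$
\frac{P(L)}{f(\mu)}\ge N+\frac79(u+v-3uv)\ge N-\frac79 .
$$
The result follows from (2). ∎

In particular, the relative improvement of any digraph over all-to-all communication is $O(1/n)$, uniformly in the gains and in $W$.

### C. Example: Tapered Look-Ahead Networks

**Proposition 2.** *Let $k_p=k_d=0$ and $\gamma_d>0$. For every sufficiently large $n$, there is a circulant digraph such that $P(L)<P_{\rm all}(n-\frac12)$ for all sufficiently small $\gamma_p>0$.*

*Proof.* Let $\omega=\lfloor5n/12\rfloor$, and let $b_{i,i+l}=2(\omega-l)/\omega^2$ for $1\le l<\omega$, with indices modulo $n$. Put $R=\sum_k|\lambda_k|^{-2}$. Since $\bar L$ is normal, Lemma 1 shows that $2\gamma_p\gamma_dP(L)\to R$ as $\gamma_p\to0$. Also $2\gamma_p\gamma_dP_{\rm all}(m)=(m-1)^3/W^2$. It therefore suffices to prove $(RW^2)^{1/3}<N-\frac12$.

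Write $z_k=1-\lambda_k$ and
$$
G(z)=1+2\operatorname{Re}z-\frac1{|1-z|^2}=|z|^2-\frac{(|1-z|^2-1)^2}{|1-z|^2}.
$$
The arithmetic–geometric mean inequality gives
$$
3(RW^2)^{1/3}\le R+2W=3N-\sum_kG(z_k),
$$
so we need $\sum_kG(z_k)>3/2$.

Index the modes by the nonzero integers $k\in(-n/2,n/2]$. Then
$$
z_k=\frac1\omega+\sum_{l=1}^{\omega-1}\frac{2(\omega-l)}{\omega^2}e^{-2\pi\mathbf jkl/n}.
$$
Summation by parts gives $|z_k|\le C/|k|$, uniformly in $n$. For fixed $k$, this Riemann sum tends to
$$
z_k^\infty=\frac{2(1-\mathbf j\tau_k-e^{-\mathbf j\tau_k})}{\tau_k^2}\ne1,\qquad \tau_k=\frac{5\pi k}6 .
$$
As $G(z)=O(|z|^2)$ near $0$, dominated convergence yields $\sum_kG(z_k)\to2\sum_{k\ge1}G(z_k^\infty)$.

The first six terms of the last series exceed $0.392$, $0.185$, $0.050$, $0.043$, $0.021$ and $0.016$. For $k\ge7$ we have $\tau_k>18$, so $3.5\le\tau_k^2|z_k^\infty|^2\le5$ and $0\le\tau_k^2\operatorname{Re}z_k^\infty\le4$. Hence $G(z_k^\infty)\ge3.5\tau_k^{-2}-26\tau_k^{-4}\ge3\tau_k^{-2}$, and these terms add up to more than $0.062$. The limit therefore exceeds $1.53$. ∎

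## V. Doubly Regular Tournaments vs. Arbitrary Digraphs

A tournament has exactly one directed edge between each pair of nodes. It is *doubly regular* if every node has $(n-1)/2$ out-neighbors and every two nodes have $(n-3)/4$ common out-neighbors. Let $S$ be its adjacency matrix minus the transpose of that matrix. Double regularity is equivalent to $S^2=-n\Pi$, and such a tournament exists if and only if there is a skew Hadamard matrix of order $n+1$ [11]. Examples are the Paley tournaments: for a prime power $n\equiv3\pmod4$, node $i$ measures node $j$ when $j-i$ is a nonzero square in $\mathbb F_n$.

In this section we fix gains with $\gamma_p\gamma_d>0$ and a value $\mu>0$, and we set $W=N\mu$. A doubly regular tournament with uniform weights $2\mu/n$ has $L=\mu(\Pi-S/n)$. Thus $\bar L$ is normal, $z_k=\pm\mathbf j/\sqrt n$, and $A(z_k)=1+uv(1-\eta)/n$. It beats the all-to-all network exactly when $\eta<1$, in agreement with [8, Thm. 6]. For $\eta<1$, define
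$$
p=uv(1-\eta),\qquad \kappa'=\frac p{\sigma^2},\qquad \beta=\frac{\rho\eta}{1-\eta}.
$$
The relevant window of gains is
$$
(\beta-2)^2\le4(1-\kappa-\kappa'). \tag{8}
$$

### A. Optimal Networks

We first rule out networks with a very fast mode.

**Lemma 3.** *If $\sigma x_k<-11/2$ for some $k$, then $P(L)>P_{\rm all}(n)$.*

*Proof.* Let $\tau=-\sigma x_k$. Since $\operatorname{Re}(1-\theta\sigma z_k)^{-1}\le(1+\theta\tau)^{-1}$, we have $s_k>\tau-1-F(-\tau)$. The right side increases with $\tau$, because $|F'|<q\theta=7/8$ on the negative axis. Hence $s_k>\frac92-F(-\frac{11}2)$.

By Brauer's theorem [12, Sec. 6.4], there are $i\ne j$ with $|\lambda_k-d_i||\lambda_k-d_j|\le d_id_j$. This implies $d_i+d_j\ge|\lambda_k|\ge\mu(1+\tau/\sigma)$, so $\sigma(\delta_i+\delta_j)/2\le(\sigma-\tau)/2<-7/4$. By convexity, $F(\sigma\delta_i)+F(\sigma\delta_j)\ge2F(-\frac74)$. Now (7) gives
$$
\frac{P(L)}{f(\mu)}-N>\frac92-F\big(-\tfrac{11}2\big)+2F\big(-\tfrac74\big)-F(2).
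$$
The derivative $\partial_\kappa F(t)=t^2/(1-\theta t)^2$ is larger at both $t=-11/2$ and $t=2$ than at $t=-7/4$. The right side therefore decreases in $\kappa$. At $\kappa=1/4$ it equals $71/288>0$. ∎

**Theorem 2 (Optimality of Doubly Regular Tournaments).** *Fix $\mu>0$ and gains with $\gamma_p\gamma_d>0$ and $\eta<1$. Consider digraphs on $n$ nodes with total weight $(n-1)\mu$.*

1. *If (8) holds, then for every $n\ge3$ and every such digraph,*
$$
P(L)\ge\frac{P_{\rm all}(n)}{1+p/n}. \tag{9}
$$
*Equality holds if and only if the digraph is a doubly regular tournament with uniform weights.*
2. *If (8) holds, then $\inf_LP(L)/P_{\rm all}(n)=1-p/n+o(1/n)$ as $n\to\infty$ through all integers.*
3. *If (8) fails, then for every sufficiently large $n$ some circulant digraph violates (9).*

*Proof of Item 1.* By Lemma 3, we may assume that $t_k:=\sigma x_k\ge-11/2$ for all $k$. Put $Y_k=py_k^2$ and $a=1+p/n\in(1,4/3]$. Then $A(z_k)=g(t_k)+\psi(t_k)Y_k$, where
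$$
g(t)=1-t+\kappa t^2,\qquad \psi(t)=1-\frac{\beta t}{1-\rho t}. \tag{10}
$$
Since $1-\eta=\rho/(\rho+\beta)$, Lemma 5 in the Appendix applies and gives
$$
\frac{a^2}{A(z_k)}\ge2a-1+\big(1+\beta(a-1)\big)t_k+p\operatorname{Re}z_k^2, \tag{11}
$$
with equality only if $z_k=\pm\mathbf j/\sqrt n$.

We have $\sum_kt_k=0$ and $\sum_i\delta_i=1$. The weights are nonnegative, so
$$
1+\sum_k\operatorname{Re}z_k^2=\operatorname{tr}Z^2=\sum_i\delta_i^2+\frac1{\mu^2}\sum_{i\ne j}b_{ij}b_{ji}\ge\frac1n. \tag{12}
$$
Summing (11) now yields
$$
a^2\sum_k\frac1{A(z_k)}\ge N(2a-1)-\frac{Np}n=Na,
$$
and (5) gives (9).

Suppose that equality holds in (9). Then $\bar L$ is normal and all $z_k=\pm\mathbf j/\sqrt n$, so $I-\bar L/\mu$ is skew-symmetric with square $-I/n$. Evaluating the quadratic form of $L$ on the difference of the $i$th and $j$th coordinate vectors gives
$$
d_i+d_j+b_{ij}+b_{ji}=2\mu\qquad(i\ne j).
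$$
Equality in (12) forces $d_i=\mu N/n$ and $b_{ij}b_{ji}=0$. Hence one of $b_{ij},b_{ji}$ equals $2\mu/n$ and the other is zero. The digraph is thus a regular tournament with $L=\mu(\Pi-S/n)$, and $S^2=-n\Pi$. The converse was computed above. ∎

*Proof of Items 2 and 3.* We construct a random circulant digraph with one prescribed pair of modes. Fix a small $z^\circ=x^\circ+\mathbf jy^\circ$, and let $m_l=1+2x^\circ\cos(2\pi l/n)$. For $1\le l<n/2$, choose independent signs $\epsilon_l$ with mean $2y^\circ\sin(2\pi l/n)/m_l$. Set $\epsilon_{n-l}=-\epsilon_l$, with $\epsilon_{n/2}=0$ for even $n$, and
$$
b_{i,i+l}=\frac\mu n\cdot\frac N{N-2x^\circ}\,m_l(1+\epsilon_l),\qquad1\le l\le N.
$$
Every out-degree is $\mu N/n$, so $W=N\mu$.

The eigenvalues of $Z$ are discrete Fourier sums. Their real parts depend only on the $m_l$, and their imaginary parts are sums of independent terms of size $O(1/n)$. By Hoeffding's inequality and a union bound, there is a choice of signs for which $z_1$ and $\bar z_N$ are within $O(\sqrt{\log n/n})$ of $z^\circ$, and all other $z_k$ are $O(\sqrt{\log n/n})$. For large $n$, all $x_k<1$ and $A(z_k)>0$. Thus Assumption 1 holds and (5) is an equality.

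With $t=\sigma x$ and $Y=py^2$, a Taylor expansion of (10) gives
$$
\begin{aligned}
J(z)&:=\frac1{A(z)}-1-\sigma x-p\operatorname{Re}z^2\\
&=(1-\kappa-\kappa')t^2+(\beta-2)tY+Y^2+O\big((|t|+Y)^3\big).
\end{aligned}\tag{13}
$$
The modes other than $z_1,z_N$ contribute $O(\log^2n/n)$ to $\sum_kJ(z_k)$, because their real parts are $O(1/n)$ and their values of $Y$ are $O(\log n/n)$. Only antipodal edges can be reciprocated, so the identity in (12) gives $\sum_k\operatorname{Re}z_k^2=-1+O(1/n)$. Therefore
$$
P(L)/f(\mu)=N-p+2J(z^\circ)+o(1),
$$
whereas the right side of (9) is $f(\mu)\,(N-p+O(1/n))$.

Taking $z^\circ=0$ and using Item 1 proves Item 2. If (8) fails, the quadratic form in (13) is indefinite, and it is negative along some ray with $Y>0$. A small $z^\circ$ then has $J(z^\circ)<0$, which proves Item 3. ∎

By Proposition 1, these position-optimal networks have strictly worse velocity-based performance than the all-to-all network.

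### B. Example: Equal Shares of Relative Feedback

If $u=v$, which includes purely relative feedback, then (8) reduces to
$$
4\eta^3-25\eta^2+28\eta-8\ge0 .
$$
Within $0<\eta<1$, this is an interval with endpoints approximately $0.463$ and $0.881$.

The example in [8, Fig. 5(b)] has $n=W=51$ and all four gains equal to $1$. There, $\omega=25$ is found to be the best choice among $\omega$-nearest neighbor networks. These data give $u=v=51/101$ and $\eta=50/101$, so (8) holds. A skew Hadamard matrix of order $52$ exists [13]. By Theorem 2, the minimum over all digraphs is
$$
\frac{P_{\rm all}(51)}{1+51^2/101^3}\approx6.1114,
$$
compared with $P_{\rm all}(51)\approx6.1269$. The $25$-nearest neighbor network is strictly suboptimal, since consecutive agents in it share $24$ out-neighbors rather than $12$.

## VI. Conclusions

At fixed total edge weight, directed communication can reduce the position deviation from the average below its all-to-all value, but by less than the removal of one agent would. In the window (8), the optimal networks are the uniformly weighted doubly regular tournaments whenever these exist, and the optimal improvement is determined asymptotically for all network sizes.

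We have not determined the best constant in Theorem 1, which lies in $(1/2,7/9]$. The minimizers also remain unknown for gains covered by neither (8) nor Proposition 1, and, within the window, for sizes that admit no doubly regular tournament.

## Appendix

### A. Lemma from Subsection IV-B

**Lemma 4.** *If $\operatorname{Re}z<1$ and $A(z)>0$, then $1/A(z)\ge1+\sigma\operatorname{Re}z+\operatorname{Re}F(\sigma z)$.*

*Proof.* Let $\zeta=\sigma z$, $t=\operatorname{Re}\zeta$ and $A_0=1-t+\kappa|\zeta|^2$. By (5), $A_0\ge A(z)>0$, so it suffices to prove the claim with $A_0$ in place of $A(z)$.

Put $\xi=\theta t\le4/7$. Note that $q\ge49/16$ and $t=8q\xi/7$. The numbers
$$
\ell=q(1-\xi/7)-1,\qquad m=q(1-6\xi/7)-1
$$
are positive, and $|1-\theta\zeta|^2=(A_0+m)/q$. By (6), the claim is equivalent to
$$
(A_0^{-1}+\ell)(A_0+m)\ge q^2(1-\xi).
$$
The left side is at least $(1+\sqrt{\ell m})^2$ by the Cauchy–Schwarz inequality. With $\varepsilon=1/q$, it remains to show that
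$$
\varepsilon+\sqrt{(1-\xi/7-\varepsilon)(1-6\xi/7-\varepsilon)}\ge\sqrt{1-\xi}.
$$
The left side is nonincreasing in $\varepsilon$, so we may take $\varepsilon=16/49$. With $r=\sqrt{1-\xi}\ge\sqrt{3/7}$, the inequality then follows from
$$
(26+7r^2)(42r^2-9)-(49r-16)^2=98(r-1)^2(3r^2+6r-5)\ge0. \qquad∎
$$

### B. Lemma from Subsection V-A

**Lemma 5.** *Let $0<\rho<1$ and $\beta>0$, and suppose that $\kappa=\rho(1-\rho)$ and $\kappa'=\kappa\rho/(\rho+\beta)$ satisfy (8). Let $1<a\le4/3$, and define $g,\psi$ by (10). If*
$$
-\frac{11}2\le t<\frac1{\max(\rho,1-\rho)},\qquad Y\ge0,\qquad g(t)+\psi(t)Y>0,
$$
*then*
$$
\Phi(t,Y):=\frac{a^2}{g(t)+\psi(t)Y}+Y-(2a-1)-\big(1+\beta(a-1)\big)t-\kappa't^2\ge0,
$$
*with equality only at $(t,Y)=(0,a-1)$.*

*Proof.* **Step 1: bounds on the parameters.** Condition (8) reads $\kappa+\kappa'\le\beta-\beta^2/4$, so $\kappa+\kappa'\le\beta\le4$. It follows that
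$$
\kappa'\le\frac{\kappa\rho}{\rho+\kappa}=\frac\kappa{2-\rho}\le\kappa(1-\kappa),
$$
where the last step uses $(2-\rho)(1-\kappa)=1+(1-\rho)^3$. Hence $\beta_1=\min(\beta,2\kappa)$ satisfies
$$
\kappa+\kappa'\le\beta_1-\beta_1^2/4. \tag{14}
$$
Moreover $\kappa'<3/20$. Otherwise $\kappa\rho=\kappa'(\rho+\beta)\ge\frac3{20}(\rho+\kappa+\frac3{20})$, which rearranges to the false inequality $(\rho-\frac35)^2(\rho+\frac1{20})+\frac9{2000}\le0$.

**Step 2: $\Phi(t,0)>0$ on the stated range of $t$.** We have $\Phi(0,0)=(a-1)^2>0$. For $t>0$, factor $g=(1-\rho t)(1-(1-\rho)t)$ and expand the geometric series to get $1/g\ge1+t+(1-\kappa)t^2$. Then (8) gives
$$
\Phi(t,0)>(a-1)^2+(2-\beta)(a-1)t+(1-\kappa-\kappa')t^2\ge0 .
$$

For $t=-\tau<0$, the coefficient of $\beta$ in $\Phi$ is positive, so
$$
\Phi(t,0)\ge\frac{a^2}g-a(2-\beta_1\tau)+1+(1-\beta_1)\tau-\kappa'\tau^2. \tag{15}
$$
Suppose first that $\beta_1\tau\ge2$. The right side of (15) then exceeds its value at $a=1$. Using $g\le(1+\tau/2)^2$ and $\tau\le11/2$, we obtain
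$$
\Phi(t,0)>\tau^2\Big(\frac{3+\tau}{(2+\tau)^2}-\kappa'\Big)\ge\tau^2\Big(\frac{34}{225}-\frac3{20}\Big)>0 .
$$
If instead $\beta_1\tau<2$, we minimize the right side of (15) over all real $a$. Its first two terms are at least $-g(1-\beta_1\tau/2)^2$, and expanding gives
$$
\frac{\Phi(t,0)}{\tau^2}\ge\Big(\beta_1-\frac{\beta_1^2}4-\kappa-\kappa'\Big)+\beta_1\tau\Big(\kappa-\frac{\beta_1}4-\frac{\kappa\beta_1\tau}4\Big).
$$
The first bracket is nonnegative by (14). The second is positive because $\beta_1\le2\kappa$ and $\beta_1\tau<2$.

**Step 3: general $Y$.** If $\psi\le0$, or if $\psi>0$ and $a\sqrt\psi\le g$, then $\Phi$ is nondecreasing in $Y\ge0$, and Step 2 applies. With $c=\rho+\beta$, the remaining values of $t$ lie in
$$
\mathcal I=\{t<1/c:\ a\sqrt{\psi(t)}>g(t)\}.
$$
The function $a\sqrt\psi-g$ is concave on $(-\infty,1/c]$ and positive at $0$. It is negative at $-11/2$, where $a\sqrt\psi\le\frac43\sqrt{23}<\frac{13}2\le g$. Thus $\mathcal I=(t_-,t_+)$ with $-11/2<t_-<0<t_+\le1/c$.

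For $t<1/c$, the minimum of $\Phi$ over all real $Y$ with $g+\psi Y>0$ occurs at $g+\psi Y=a\sqrt\psi$. Its value is
$$
\frac{2a}{\sqrt\psi}-\frac g\psi-(2a-1)-\big(1+\beta(a-1)\big)t-\kappa't^2=\frac{t^2\,\Xi(t)}{1-ct}, \tag{16}
$$
where
$$
\Xi(t)=\beta\big(1-\kappa t+(a-1)c\big)-(\kappa+\kappa')(1-ct)-\frac{a\beta^2}{\big(\sqrt{1-\rho t}+\sqrt{1-ct}\big)^2}.
$$
To verify (16), put $r=\psi^{-1}-1=\beta t/(1-ct)$, and use $r-\beta t=crt$ and $2\psi^{-1/2}=2+r-r^2/(1+\psi^{-1/2})^2$.

The function $\Xi$ is concave on $(-\infty,1/c]$, because the inverse square of a positive concave function is convex. At $t_-$ the minimizer is $Y=0$, so $\Xi(t_-)>0$ by Step 2. If $t_+<1/c$, then $g(t_+)=a\sqrt{\psi(t_+)}>0$. This places $t_+$ in the range of Step 2, and $\Xi(t_+)>0$ follows in the same way. If $t_+=1/c$, then $g(1/c)\le0$, and substitution gives $\Xi(1/c)=-\beta c\,g(1/c)\ge0$.

By concavity, $\Xi>0$ on $\mathcal I$, so $\Phi>0$ whenever $t\ne0$. Finally, $\Phi(0,Y)=(1+Y-a)^2/(1+Y)$, which vanishes only at $Y=a-1$. ∎
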